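# Cyclic Schwarz sweeps and product formulas under a relative commutator bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P_1,\dots,P_N$ be nonnegative self-adjoint operators with self-adjoint partial sums, and let $P=P_1+\dots+P_N$. Assume that the commutator of any two adjacent partial sums is bounded, as a quadratic form, by $\rho$ times their sum. We prove that $(e^{-hP_N}\cdots e^{-hP_1})^k$ differs from $e^{-khP}$ by at most $Ch\rho\log N$ in operator norm, for all $h>0$ and $k\ge1$, with an absolute constant $C$. For bounded $P_i$ we deduce that the known convergence estimate for the cyclic multiplicative Schwarz method holds, up to absolute constants, with the upper stability constant replaced by the larger of $\rho$ and the lower stability constant. Ill-conditioned SOR examples show that both estimates have the right order. Applications concern Kaczmarz iterations, alternating projections, many-particle systems, and dimension splitting for diffusions whose potential has a bounded off-diagonal Hessian.

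*MSC:* 65F10, 65J10, 65M15, 47D06

*Keywords:* Subspace correction; Kaczmarz method; Alternating projections; Trotter product formula; Detectability lemma

## 1. Introduction

This paper starts from the analysis of cyclic orderings by Oswald and Zhou [1], which builds on [2,3]. The question behind that analysis is how a method that treats $N$ subproblems one after another compares with a method that treats them simultaneously or at random. We answer it in terms of commutators. The comparison covers the iterates as well as their convergence rates.

A splitting of a Hilbert space $V$ produces bounded nonnegative operators $P_1,\dots,P_N$, denoted by $R_iT_i$ in [1]. The extreme points $\lambda_{\min}$ and $\lambda_{\max}$ of the spectrum of $P=\sum_iP_i$ are the stability constants of the splitting. One cyclic sweep with relaxation parameter $\omega$ multiplies the error by

$$Q_\omega=(I-\omega P_N)\cdots(I-\omega P_1).\tag{1}$$

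The Kaczmarz and SOR methods correspond to orthogonal projections $P_i$ of rank one. For $0<\omega<2/\lambda_{\max}$, Theorem 1 of [1] states that

$$1-\|Q_\omega\|^2\ge\frac{\omega(2-\omega\lambda_{\max})\lambda_{\min}}{\bigl(1+\frac12\omega\lambda_{\max}\lfloor\log_2(2N)\rfloor\bigr)^2}.\tag{2}$$

For the Kaczmarz method, Theorem 4 of [1] replaces $N$ by the rank of the system.

The constant $\lambda_{\max}$ measures how much the subproblems overlap. Overlap alone does no harm: $N$ commuting projections may have $\lambda_{\max}=N$, although one sweep with $\omega=1$ solves the problem. When $V$ consists of functions of many variables, $\lambda_{\max}$ is typically of order $N$ or infinite, and (2) says little. The related results fall into three groups.

- *Estimates for Schwarz methods.* Strengthened Cauchy–Schwarz inequalities [4] also measure overlap. The identity of Xu and Zikatanov [5] is exact, but contains a quantity that remains to be estimated. See [6] for the effect of reordering, [7] for worst-case examples, and [8] for recent bounds on the classical Kaczmarz method.
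- *Estimates for orthogonal projections.* In general $1-\|Q_1\|^2$ can be of order $\lambda_{\min}/N^2$, see [9]. Bounds in terms of angles are given in [10–12]. If each $P_i$ commutes with all but $g$ of the others, the detectability lemma [13,14] gives $1-\|Q_1\|^2\ge\lambda_{\min}/(g^2+\lambda_{\min})$. It gains nothing from commutators that are small or that cancel.
- *Estimates for product formulas.* For two nonnegative operators with self-adjoint sum, the Trotter formula with $k$ steps has operator norm error $O(1/k)$, with a constant depending on the operators [15]. Relative commutator bounds give error estimates on regular vectors [16]. For many terms, the first-order bound of [17] has the form $kh^2\sum_i\|\sum_{j>i}[P_i,P_j]\|$, which grows with time and system size. Improvements for real-time evolution on low-energy subspaces are found in [18].

In Section 2 we introduce a commutator constant $\rho$. It can always be taken equal to $\lambda_{\max}$, it vanishes for commuting operators, and it may be finite for unbounded ones. Theorem 1 gives the approximation result stated in the abstract. It requires no spectral gap, and its constant does not depend on time, on $\dim V$, or on the norms of the $P_i$. Theorem 2 shows that the under-relaxed cyclic iteration follows the additive one for all times. It also gives a version of (2) in terms of $\rho$, valid for $0<\omega<2/\max_i\|P_i\|$. Up to absolute constants, it contains both of the estimates from [1] quoted above. Section 3 collects applications, and Theorem 3 in Section 4 provides matching lower bounds.

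The logarithm comes from repeated bisection of the index set, as in [2,3]. There the bisection is applied to a triangular operator matrix whose norm is bounded through $\lambda_{\max}$. Here it is applied to the product itself, and the errors made on one level are paid for by the energy that the product dissipates.

## 2. Convergence of cyclic sweeps

### 2.1. Splittings and commutator constants

Throughout, $V$ is a complex Hilbert space, $N\ge2$, and $c,C$ denote positive absolute constants whose values may change. Real spaces are covered by complexification. Let $P_1,\dots,P_N$ be nonnegative self-adjoint operators. For every interval $J\subset\{1,\dots,N\}$ of consecutive indices we assume that

$$P_J:=\sum_{i\in J}P_i\quad\text{is self-adjoint on }\bigcap_{i\in J}\operatorname{dom}P_i.\tag{3}$$

This is automatic for bounded operators. We write $P$ for the full sum. The family has *commutator constants* $\rho,\delta\ge0$ if

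$$2\,|\operatorname{Im}\langle P_Ju,P_{J'}u\rangle|\le\rho\,\langle P_{J\cup J'}u,u\rangle+\delta\,\|P_{J\cup J'}u\|^2\tag{4}$$

for all disjoint adjacent intervals $J,J'$ and all $u\in\operatorname{dom}P_{J\cup J'}$. The main case is $\delta=0$. For bounded operators it reads

$$\pm\mathrm i\,[P_J,P_{J'}]\le\rho\,(P_J+P_{J'}).$$

Conditions of this form are familiar from Nelson's commutator theorem [19, Section X.5]. In the following examples $\delta=0$, and the stated $\rho$ works for every ordering.

- **Example 1.** For bounded $X,Y\ge0$ we have
$$2|\operatorname{Im}\langle Xu,Yu\rangle|\le\|Xu\|^2+\|Yu\|^2\le\|X+Y\|\,\langle(X+Y)u,u\rangle.\tag{5}$$
Hence every bounded family satisfies (4) with $\rho=\lambda_{\max}$.

- **Example 2.** Let the $P_i$ be bounded, and suppose that
$$P_iP_j=H_{ij}+P_i^{1/2}K_{ij}P_j^{1/2},\qquad i\ne j,$$
with self-adjoint $H_{ij}$ and bounded $K_{ij}$. Put $K_{ii}=0$, and regard $K=(K_{ij})$ as an operator on $V^N$. The $H_{ij}$ do not contribute to the imaginary part in (4). Its left-hand side is therefore at most $2\|K\|\langle P_Ju,u\rangle^{1/2}\langle P_{J'}u,u\rangle^{1/2}$, and we may take $\rho=\|K\|$.

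  For orthogonal projections, let $H_{ij}$ be the projection $P_i\wedge P_j$ onto the intersection of the two ranges. This gives
$$\rho=\bigl\|(P_iP_j-P_i\wedge P_j)_{i,j=1}^N\bigr\|.\tag{6}$$
The entries have as norms the cosines of the pairwise Friedrichs angles, but (6) retains cancellations between entries.

  For general $P_i$, take $K_{ij}=0$ for commuting pairs and $K_{ij}=P_i^{1/2}P_j^{1/2}$ otherwise. The Schur test with weights $\|P_j\|^{1/2}$ shows that we may take
$$\rho=\max_i\sum_{j:\,[P_i,P_j]\ne0}\|P_j\|.\tag{7}$$

- **Example 3.** Let $\Phi$ be a smooth real function on $\mathbb R^N$, and let
$$V=L^2(e^{-\Phi}dx),\qquad P_i=-\partial_i^2+(\partial_i\Phi)\,\partial_i .$$
Assume that the Hessian of $\Phi$, with its diagonal removed, has spectral norm at most $L$ everywhere. For $u\in C_c^\infty$, the identity $\partial_iP_ju=P_j\partial_iu+(\partial_i\partial_j\Phi)\partial_ju$ gives
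$$\langle P_iu,P_ju\rangle=\|\partial_i\partial_ju\|^2+\langle\partial_iu,(\partial_i\partial_j\Phi)\,\partial_ju\rangle.$$
As in Example 2, this yields (4) on $C_c^\infty$ with $\rho=L$. It also yields
$$\sum_{i\in J}\|P_iu\|^2\le\|P_Ju\|^2+L\langle P_Ju,u\rangle.\tag{8}$$

  Each $P_J$ is essentially self-adjoint on $C_c^\infty$. When $J$ contains all variables, this is standard [20, Section 3.2]. For other $J$, suppose $f$ is orthogonal to $(I+P_J)C_c^\infty$. Testing with products $\phi(x_J)\chi(x_{J^c})$ and applying the standard result for almost every fixed $x_{J^c}$ gives $f=0$.

  By (8), the sum of the closures of the $P_i$, $i\in J$, is a symmetric extension of the closure of $P_J$, so the two coincide. Thus (3) holds for the closures, and (4) extends to their domains.

### 2.2. Auxiliary estimates

For a nonnegative self-adjoint operator $Z$, define the seminorm

$$|v|_Z^2:=\langle Z(I+Z)^{-1}v,v\rangle .$$

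By the spectral theorem,

$$|v|_Z^2\le\|v\|^2-\|e^{-Z}v\|^2\le\|v\|^2.\tag{9}$$

For a bounded operator $E$, let $\nu_Z(E)\in[0,\infty]$ be the infimum of all $\varepsilon$ such that

$$|\langle Ev,w\rangle|\le\varepsilon\,|v|_Z\,|w|_Z\qquad\forall\,v,w\in V.$$

We call $F$ a *sweep under $Z$* if $F=S_n\cdots S_1$ with self-adjoint $0\le S_j\le I$ and

$$\sum_j\langle(I-S_j)u,u\rangle\le\langle Zu,u\rangle\qquad\forall\,u\in\operatorname{dom}Z.$$

For instance, $e^{-Z}$ is a sweep under $Z$. The adjoint of a sweep under $Z$ is again one. If $Z=Z_1+\dots+Z_n$ is self-adjoint, a product of sweeps under $Z_1,\dots,Z_n$ is a sweep under $Z$.

Part a) of the first lemma is a variant of the quantum union bound [21].

**Lemma 1.** *Let $F$ be a sweep under $Z$, and put $\varepsilon=\nu_Z(F-e^{-Z})$. Then:*

a) *$\|v\|^2-\|Fv\|^2\le5|v|_Z^2$ for all $v$, and $\nu_Z(I-F)\le\sqrt{10}$.*

b) *If $\varepsilon\le1/6$, then $\|v\|^2-\|Fv\|^2\ge\frac12|v|_Z^2$ for all $v$.*

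c) *$\|F^k-e^{-kZ}\|\le12\varepsilon$ for all $k\ge1$.*

**Proof.** a) Let $v_0=v$ and $v_j=S_jv_{j-1}$, and consider the seminorm $d(v)=(\|v\|^2-\|Fv\|^2)^{1/2}$. Since $S_j^2\le S_j$,

$$\sum_j\langle(I-S_j)v_{j-1},v_{j-1}\rangle\le d(v)^2 .$$

We have $v-Fv=\sum_j(I-S_j)v_{j-1}$, so the Cauchy–Schwarz inequality gives

$$|\langle v-Fv,w\rangle|\le d(v)\,\|Z^{1/2}w\|,\qquad w\in\operatorname{dom}Z.\tag{10}$$

For $v\in\operatorname{dom}Z$ it follows that

$$\|v-Fv\|^2+d(v)^2=2\operatorname{Re}\langle v-Fv,v\rangle\le2d(v)\|Z^{1/2}v\|.$$

Hence $d(v)\le2\|Z^{1/2}v\|$ and $\|v-Fv\|\le\|Z^{1/2}v\|$.

Write an arbitrary $v$ as $v'+v''$ with $v'=(I+Z)^{-1}v$. Then $\|Z^{1/2}v'\|^2+\|v''\|^2=|v|_Z^2$. We use the bounds just proved for $v'$, together with $d(v'')\le\|v''\|$ and $\|v''-Fv''\|\le2\|v''\|$. They show that $d(v)$ and $\|v-Fv\|$ are both at most $\sqrt5\,|v|_Z$. Splitting $w$ in the same way and using (10), we obtain

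$$|\langle v-Fv,w\rangle|\le\sqrt5\,|v|_Z\bigl(\|Z^{1/2}w'\|+\|w''\|\bigr)\le\sqrt{10}\,|v|_Z|w|_Z .$$

b) We have $\|(F-e^{-Z})v\|\le\varepsilon|v|_Z$ and $|e^{-Z}v|_Z\le|v|_Z$. Therefore

$$\bigl|\,\|Fv\|^2-\|e^{-Z}v\|^2\bigr|\le(2\varepsilon+\varepsilon^2)|v|_Z^2,\tag{11}$$

and the claim follows from (9).

c) Both operators are contractions, so we may assume $\varepsilon\le1/6$. By b) and (9),

$$\sum_{j\ge0}|F^jv|_Z^2\le2\|v\|^2,\qquad\sum_{j\ge0}|e^{-jZ}w|_Z^2\le\|w\|^2.$$

The identity $F^k-e^{-kZ}=\sum_{j=0}^{k-1}e^{-(k-1-j)Z}(F-e^{-Z})F^j$ and the Cauchy–Schwarz inequality give the bound $\sqrt2\,\varepsilon$. □

The next lemma shows that errors measured by $\nu$ do not accumulate along a product.

**Lemma 2.** *Let $Z_1,\dots,Z_n$ be nonnegative self-adjoint operators with self-adjoint sum $Z$. Let $F_j$ be a sweep under $Z_j$ with $\nu_{Z_j}(F_j-e^{-Z_j})\le\varepsilon$ for each $j$. Then*

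$$\nu_Z\bigl(F_n\cdots F_1-e^{-Z_n}\cdots e^{-Z_1}\bigr)\le38\,\varepsilon .$$

**Proof.** Both products are sweeps under $Z$. If $\varepsilon>1/6$, Lemma 1 a) gives the bound $2\sqrt{10}\le38\varepsilon$. Otherwise put

$$v_j=e^{-Z_{j-1}}\cdots e^{-Z_1}v,\qquad w_j=F_{j+1}^*\cdots F_n^*w .$$

By telescoping,

$$\langle(F_n\cdots F_1-e^{-Z_n}\cdots e^{-Z_1})v,w\rangle=\sum_{j=1}^n\langle(F_j-e^{-Z_j})v_j,w_j\rangle,$$

and the modulus of this sum is at most $\varepsilon\sum_j|v_j|_{Z_j}|w_j|_{Z_j}$. From (9) and Lemma 1 a),

$$\sum_j|v_j|_{Z_j}^2\le\|v\|^2-\|v_{n+1}\|^2\le5|v|_Z^2 .$$

From Lemma 1 b), applied to each $F_j^*$, and Lemma 1 a),

$$\sum_j|w_j|_{Z_j}^2\le2\bigl(\|w\|^2-\|w_0\|^2\bigr)\le10|w|_Z^2 .$$

This gives the bound $5\sqrt2\,\varepsilon$. □

It remains to treat two operators. The estimate must hold with a constant independent of their norms.

**Lemma 3.** *Let $X,Y$ be nonnegative self-adjoint operators such that $Z=X+Y$ is self-adjoint on $\operatorname{dom}X\cap\operatorname{dom}Y$. If*

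$$2|\operatorname{Im}\langle Xu,Yu\rangle|\le\eta\bigl(\langle Zu,u\rangle+\|Zu\|^2\bigr)\qquad\forall\,u\in\operatorname{dom}Z,$$

*then $\nu_Z(e^{-Y}e^{-X}-e^{-Z})\le C\eta$.*

**Proof.** We drop the subscript $Z$ and put $M=I+Z$.

*Step 1: a resolvent identity.* The operator $YM^{-1}$ is bounded by the closed graph theorem. Let $\Gamma=YM^{-1}-(YM^{-1})^*$. For $f=Mu$ we have

$$\langle\Gamma f,f\rangle=2\mathrm i\operatorname{Im}\langle Yu,Xu\rangle,\qquad|f|^2=\langle Zu,u\rangle+\|Zu\|^2 .$$

Since $\mathrm i\Gamma$ is self-adjoint, polarization gives

$$\nu(\Gamma)\le\eta.\tag{12}$$

Let $R_z=(zI-Y)^{-1}$ for $z\notin[0,\infty)$. On $\operatorname{dom}Y$ we have $\Gamma=YM^{-1}-M^{-1}Y$, and hence

$$R_z\Gamma R_z=R_zM^{-1}-M^{-1}R_z.\tag{13}$$

For $u\in\operatorname{dom}X$ define $G_zu=(I+Y)R_zu+R_zXu$. We claim that

$$R_zu-M^{-1}G_zu=R_z\Gamma G_zu.\tag{14}$$

For bounded operators this is (13) applied to $Mu$. In general, set

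$$m(\psi)=\langle u,(I+Y)\psi\rangle+\langle Xu,\psi\rangle,\qquad\psi\in\operatorname{dom}Y.$$

Then $m(R_{\bar z}f)=\langle G_zu,f\rangle$ and $m(M^{-1}f)=\langle u,f\rangle$ for every $f\in V$. Using $\Gamma^*=-\Gamma$ and (13), we find

$$\langle R_z\Gamma G_zu,f\rangle=-m(R_{\bar z}\Gamma R_{\bar z}f)=m(M^{-1}R_{\bar z}f)-m(R_{\bar z}M^{-1}f)=\langle R_zu-M^{-1}G_zu,f\rangle .$$

This proves (14).

*Step 2: the defect.* For $t>0$ let

$$F(t)=e^{-tY}e^{-tX},\qquad D(t)=F(t)-M^{-1}\bigl(F(t)-F'(t)\bigr).$$

Both functions are smooth in operator norm, and

$$F(t)-F'(t)=(I+Y)e^{-tY}e^{-tX}+e^{-tY}Xe^{-tX}.$$

Let $\mathcal C_t$ consist of the two rays $-1/t+re^{\pm\mathrm i\pi/4}$, $r\ge0$, oriented positively around $[0,\infty)$. Cauchy's formula and (14) give

$$D(t)=\frac1{2\pi\mathrm i}\int_{\mathcal C_t}e^{-tz}R_z\Gamma G_ze^{-tX}\,dz.\tag{15}$$

To estimate the integrand, write $\|\varphi\|_*=\max(\sup|\varphi|,\sup|\varphi'|)$ for functions on $[0,\infty)$. Then

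$$|\varphi(y)-\varphi(0)|^2\le\|\varphi\|_*^2\min(2,y)^2\le6\|\varphi\|_*^2\,\frac y{1+y}.$$

Since $Y\le Z$ in the sense of forms, $Y(I+Y)^{-1}\le ZM^{-1}$. Thus $\|(\varphi(Y)-\varphi(0))v\|\le\sqrt6\,\|\varphi\|_*|v|$, and consequently

$$|\varphi(Y)v|\le4\|\varphi\|_*|v|.\tag{16}$$

The same holds with $X$ in place of $Y$.

Now let $0<t\le1$ and $z\in\mathcal C_t$. Then $|z|\ge c/t$, and $|z-y|\ge c(|z|+y)$ for $y\ge0$. It follows that

$$\Bigl\|\frac1{z-y}\Bigr\|_*\le Ct,\qquad\Bigl\|\frac{1+y}{z-y}\Bigr\|_*\le C,\qquad\|y^je^{-ty}\|_*\le Ct^{-j}\quad(j=0,1,2).$$

By (16),

$$|R_z^*w|\le Ct\,|w|,\qquad|G_zX^je^{-tX}v|\le Ct^{-j}|v|\quad(j=0,1).$$

Moreover, $\int_{\mathcal C_t}|z|^j|e^{-tz}|\,|dz|\le Ct^{-1-j}$ for $j=0,1$. Inserting these bounds and (12) into (15) gives $\nu(D(t))\le C\eta$.

The contour may be held fixed when (15) is differentiated in $t$. The derivative produces an additional factor $-z$ or $-X$, so $\nu(D'(t))\le C\eta/t$. Using the first bound for $t\le1/2$ and the second for $t\ge1/2$, we get

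$$\nu(D(1))\le C\eta,\qquad\nu\bigl(D(t)-D(1)\bigr)\le C\eta(1-t),\quad0<t\le1.\tag{17}$$

*Step 3: integration.* By the definition of $D$,

$$\frac d{dt}\,e^{-(1-t)Z}F(t)=Me^{-(1-t)Z}D(t),\qquad0<t<1.$$

We integrate, taking strong limits at both ends, and subtract $D(1)$ as is usual for analytic semigroups:

$$F(1)-e^{-Z}=\int_0^1Me^{-(1-t)Z}\bigl(D(t)-D(1)\bigr)\,dt+\chi(Z)D(1).$$

Here $\chi(y)=(1+y)(1-e^{-y})/y\le2$. For any bounded function $\varphi$ we have $\nu(\varphi(Z)E)\le\sup|\varphi|\,\nu(E)$. Since $(1+y)e^{-(1-t)y}\le1/(1-t)$, the lemma follows from (17). □

### 2.3. Exponential sweeps

**Theorem 1.** *Let the nonnegative self-adjoint operators $P_1,\dots,P_N$ satisfy (3) and (4), and put $F_h=e^{-hP_N}\cdots e^{-hP_1}$.*

a) *With $\ell=\lceil\log_2N\rceil$, for every $h>0$,*

$$\nu_{hP}(F_h-e^{-hP})\le C(h\rho+\delta)\,\ell,\tag{18}$$

$$\sup_{k\ge1}\|F_h^k-e^{-khP}\|\le C(h\rho+\delta)\,\ell.\tag{19}$$

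b) *If the $P_i$ are bounded, $\delta=0$ and $\rho>0$, then (18) and (19) also hold with*

$$\ell=\log_2\Bigl(2+\frac1\rho\sum_{i=1}^N\|P_i\|\Bigr).\tag{20}$$

**Proof.** By Lemma 1 c), it suffices to prove (18).

a) Start with the single interval $\{1,\dots,N\}$ on level $0$. To pass to the next level, cut every interval with more than one element into two nearly equal parts. On level $\ell$ only singletons remain. Let $F^{(m)}$ be the ordered product of the operators $e^{-hP_J}$ over the intervals of level $m$. Then $F^{(0)}=e^{-hP}$ and $F^{(\ell)}=F_h$.

If an interval is cut into $J$ and $J'$, Lemma 3 applies to $X=hP_J$ and $Y=hP_{J'}$ with $\eta=h\rho+\delta$. Lemma 2 therefore gives

$$\nu_{hP}\bigl(F^{(m+1)}-F^{(m)}\bigr)\le C(h\rho+\delta).$$

Summation over $m$ proves (18).

b) Discard vanishing $P_i$ and put $s=\sum_i\|P_i\|$. Divide $[0,1)$ into consecutive intervals $\tau_i$ of length $\|P_i\|/s$. For an interval $\tau\subset[0,1)$ define

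$$P(\tau)=\sum_i\frac{|\tau\cap\tau_i|}{|\tau_i|}\,P_i,\qquad\text{so that }\|P(\tau)\|\le s|\tau| .$$

Let $\tau,\tau'$ be adjacent. Choose independent uniform points $t_i\in\tau_i$, and put $J=\{i:t_i\in\tau\}$ and $J'=\{i:t_i\in\tau'\}$. These are adjacent index intervals, possibly empty. By independence and $[P_i,P_i]=0$,

$$\mathbb E\,[P_J,P_{J'}]=[P(\tau),P(\tau')],\qquad\mathbb E\,P_{J\cup J'}=P(\tau\cup\tau').$$

Hence the pair $P(\tau),P(\tau')$ satisfies the commutator inequality with constant $\rho$. By (5), it also does so with constant $s|\tau\cup\tau'|$.

Now let $F^{(m)}$ be the ordered product of the operators $e^{-hP(\tau)}$ over the dyadic intervals of length $2^{-m}$. Lemmas 2 and 3 give

$$\nu_{hP}\bigl(F^{(m+1)}-F^{(m)}\bigr)\le Ch\min(\rho,2^{-m}s).$$

The sum of these bounds over $m\ge0$ is at most $Ch\rho\log_2(2+s/\rho)$. Finally, fewer than $N$ dyadic intervals of a given level meet more than one $\tau_i$. Thus $\|F^{(m)}-F_h\|\le2Nhs\,2^{-m}\to0$, and (18) follows. □

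**Remarks.** 1) The commutator constant is necessary for (18), family by family. For a bounded family, let $\rho_*$ be the least $\rho$ for which (4), with $\delta=0$, holds for all disjoint index sets. Let $e_*$ be the least constant such that the left-hand side of (18) is at most $e_*h$ for all $h$, all subfamilies and all orderings. Then

$$\tfrac12\rho_*\le e_*\le C\rho_*\lceil\log_2N\rceil .$$

The upper bound is Theorem 1. For the lower bound, compare the sweep that traverses $J$ before $J'$ with the one that traverses $J'$ before $J$. They differ by $h^2[P_{J'},P_J]+O(h^3)$. The quadratic form of their difference is at most $2e_*h^2\langle P_{J\cup J'}u,u\rangle$ in modulus. Now let $h\to0$.

2) If the right-hand side $\varepsilon$ of (18) is at most $1$, then (9) and (11) give

$$(1-3\varepsilon)(I-e^{-2hP})\le I-F_h^*F_h\le(1+3\varepsilon)(I-e^{-2hP}).$$

Thus arbitrarily slow decay rates are reproduced with a small relative error.

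3) The constant $\delta$ allows commutators of higher order. If the left-hand side of (4) is at most $\beta\|P_{J\cup J'}^{3/4}u\|^2$, we may take $\rho=\beta/(2\sqrt h)$ and $\delta=\beta\sqrt h/2$. The bound in (19) becomes $C\beta\sqrt h\,\ell$.

### 2.4. Cyclic Schwarz sweeps

We return to (1). The operator $I-\omega P/N$ propagates the error of a damped additive Schwarz step. It is also the mean error propagation operator of one multiplicative step with a uniformly chosen index.

**Theorem 2.** *Let $0\le P_i\le\gamma I$ satisfy (4), and let $\ell$ be as in Theorem 1 a) or, under its assumptions, Theorem 1 b).*

a) *For $0<\omega\le1/\gamma$,*

$$\sup_{k\ge1}\Bigl\|Q_\omega^k-\Bigl(I-\frac\omega NP\Bigr)^{kN}\Bigr\|\le C\bigl(\omega\gamma+(\omega\rho+\delta)\ell\bigr).\tag{21}$$

b) *There is an absolute constant $c_0>0$ such that, if $\delta\ell\le c_0$, then for every $0<\omega<2/\gamma$,*

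$$I-Q_\omega^*Q_\omega\ge c\,\frac{2-\omega\gamma}{b}\;\omega P\,(bI+\omega P)^{-1},\qquad b:=1+\omega\rho\ell.\tag{22}$$

*In particular,*

$$1-\|Q_\omega\|^2\ge c\,\frac{\omega(2-\omega\gamma)\lambda_{\min}}{(1+\omega\rho\ell)(1+\omega\rho\ell+\omega\lambda_{\min})}.\tag{23}$$

**Proof.** a) For $0\le y\le\omega\gamma\le1$,

$$0\le e^{-y}-(1-y)\le\frac{y^2}2\le\omega\gamma\,\frac y{1+y}.$$

So Lemma 2 applies with $Z_i=\omega P_i$, $F_i=I-\omega P_i$ and $\varepsilon=\omega\gamma$. Together with (18), it gives an absolute constant $C_1\ge1$ such that

$$\nu_{\omega P}(Q_\omega-e^{-\omega P})\le C_1\bigl(\omega\gamma+(\omega\rho+\delta)\ell\bigr).\tag{24}$$

Lemma 2 with all $Z_i=\omega P/N$ similarly gives $\nu_{\omega P}((I-\omega P/N)^N-e^{-\omega P})\le38\omega\gamma$. Two applications of Lemma 1 c) prove (21).

b) We first compare two relaxation parameters. Fix $v$ and put $\Delta_\omega=\|v\|^2-\|Q_\omega v\|^2$. Let $v_0=v$, $v_i=(I-\omega P_i)v_{i-1}$, and $y^\omega=(P_i^{1/2}v_{i-1})_{i=1}^N\in V^N$. Since

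$$\|v_{i-1}\|^2-\|v_i\|^2=2\omega\|y_i^\omega\|^2-\omega^2\|P_i^{1/2}y^\omega_i\|^2,$$

we have

$$\omega(2-\omega\gamma)\|y^\omega\|^2\le\Delta_\omega\le2\omega\|y^\omega\|^2.\tag{25}$$

Following [1,2], let $\tilde L$ be the strictly lower triangular part of the nonnegative operator matrix $(P_i^{1/2}P_j^{1/2})_{i,j}$. Then

$$(I+\omega\tilde L)\,y^\omega=(P_i^{1/2}v)_{i=1}^N,\qquad\tilde L+\tilde L^*\ge-\gamma I .$$

Let $0<\omega'\le\min(\omega,1/\gamma)$ and $T=I+\omega'\tilde L$. The operator $T$ is invertible and satisfies $T+T^*\ge I$. Hence $\|(T-I)x\|\le\|Tx\|$ for all $x$, that is, $\|I-T^{-1}\|\le1$. Now

$$y^{\omega'}=T^{-1}(I+\omega\tilde L)y^\omega=y^\omega+\Bigl(\frac\omega{\omega'}-1\Bigr)(I-T^{-1})y^\omega,$$

so $\|y^{\omega'}\|\le(\omega/\omega')\|y^\omega\|$. With (25) this gives

$$\Delta_\omega\ge\frac{(2-\omega\gamma)\,\omega'}{2\omega}\,\Delta_{\omega'}.\tag{26}$$

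Choose $c_0=1/(12C_1)$, $\theta=1/(24C_1)$ and $\omega'=\theta\omega/b$. Because $\omega\gamma<2$, we have $\omega'(\gamma+\rho\ell)\le2\theta$. Thus $\omega'$ is admissible in (26), and the right-hand side of (24) at $\omega'$ is at most $1/6$. Lemma 1 b) yields

$$\Delta_{\omega'}\ge\tfrac12|v|_{\omega'P}^2\ge\tfrac\theta2\,\langle\omega P(bI+\omega P)^{-1}v,v\rangle .$$

Substitution into (26) proves (22), and (23) follows from the spectral theorem. □

**Remarks.** 4) With $\rho=\lambda_{\max}$ and $\gamma=\max_i\|P_i\|\le\lambda_{\max}$, estimate (23) contains (2) up to an absolute factor.

5) Smallness of the commutators in norm cannot replace the relative bound (4). Let $P_j$ project onto the line at angle $j\alpha$ in the plane. As $\alpha\to0$, all commutators tend to zero, while

$$1-\|Q_1\|^2\sim(N-1)\alpha^2,\qquad\lambda_{\min}\sim\tfrac1{12}N(N^2-1)\alpha^2 .$$

A loss of order $N^2$ therefore persists.

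## 3. Applications

### 3.1. Kaczmarz iterations and alternating projections

Consider a consistent system $Ax=f$ with $m\ge2$ rows of unit norm and rank $r$. Let $x_{LS}$ be its minimal norm solution, and let $x^0\in V=\operatorname{Ran}(A^H)$. Here $P_i$ projects onto the $i$-th column of $A^H$, so $P=A^HA$ and $\gamma=1$. We take $\rho=\lambda_{\max}=\|A\|_2^2$. Since $m=\operatorname{tr}P\le r\lambda_{\max}$, formula (20) gives

$$\ell=\log_2(2+m/\lambda_{\max})\le\log_2(2+r).$$

With $\omega=1/(\lambda_{\max}\ell)$, estimate (23) recovers [1, Theorem 4] without Matsaev's theorem. Estimate (21) adds a comparison with the randomized Kaczmarz method [22].

**Corollary 1.** *In this setting, let $0<\omega\le1$. Let $\bar x^k$ be the cyclic Kaczmarz iterate after $k$ sweeps. Let $\hat x^j$ be the iterate after $j$ steps with independent uniformly chosen rows, using the same $\omega$ and $x^0$. Then*

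$$\sup_{k\ge1}\|\bar x^k-\mathbb E\,\hat x^{km}\|_2\le C\omega\|A\|_2^2\log_2(2+r)\,\|x_{LS}-x^0\|_2 .$$

The smallest singular value of $A$ does not enter this bound.

For subspaces with large intersections, (6) can be much smaller than $\lambda_{\max}$.

**Corollary 2.** *Let $P_1,\dots,P_N$ be orthogonal projections, let $\rho$ be given by (6), and put $b=1+\rho\lceil\log_2N\rceil$. For every ordering,*

$$1-\|Q_1\|^2\ge\frac{c\,\lambda_{\min}}{b(b+\lambda_{\min})},\qquad\|Q_1^k-Q_1^{k+1}\|\le\frac{Cb^2}k,\quad k\ge1.$$

*The second estimate does not require $\lambda_{\min}>0$.*

**Proof.** The first estimate is (23). For the second, let $\|v\|=1$ and $z=\langle Q_1v,v\rangle$. By Lemma 1 a) and (22),

$$|1-z|\le\sqrt{10}\,|v|_P^2\le Cb^2\bigl(1-\|Q_1v\|^2\bigr)\le2Cb^2(1-|z|).$$

Hence $|z^k(1-z)|\le Cb^2/k$ on the numerical range of $Q_1$. By [23], the norm of a polynomial in $Q_1$ is at most $1+\sqrt2$ times its supremum on the numerical range. □

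Decay of order $1/k$ for general projections, with constants depending on $N$, was obtained through the numerical range in [11].

If each projection commutes with all but $g$ others, then $\rho\le g$. The first estimate is then weaker than the detectability lemma by at most a factor $C\log^2N$. It is stronger when $b\ll g$ and $\lambda_{\min}$ is bounded.

A simple model separates the constants. Let $B=I+S/(2\sqrt{N-1})$, where $S$ is a symmetric conference matrix. Let $a_i$ be fermionic annihilation operators with $a_ia_j^*+a_j^*a_i=B_{ij}I$, and put $P_i=a_i^*a_i$. Then

$$P_iP_j=(a_ja_i)^*(a_ja_i)+B_{ij}\,a_i^*a_j ,$$

so Example 2 allows $\rho=\|B-I\|_2=1/2$. On the other hand, $\lambda_{\max}=N$, $g=N-1$, and the scalar matrix of Friedrichs cosines has norm $\frac12\sqrt{N-1}$.

### 3.2. Many-particle systems and dimension splitting

Theorem 1 and (7) give the following result.

**Corollary 3.** *Let $V$ be a finite tensor product of Hilbert spaces, one for each site. Let each $P_i\ge0$ be bounded and act on at most $q$ sites. Assume that the norms of the terms acting on any one site sum to at most $\beta$. Then, for every ordering and every $h>0$,*

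$$\sup_{k\ge1}\|F_h^k-e^{-khP}\|\le Chq\beta\lceil\log_2N\rceil .$$

*If the terms are arranged in $p$ consecutive layers, each consisting of mutually commuting operators, then $N$ may be replaced by $p$.*

For the last statement, apply Theorem 1 to the sums over the layers. For finite-range lattice systems, the terms can be arranged in a bounded number of layers, and the error is then $O(h)$ uniformly in volume and time. The estimate bounds the absolute error. It is therefore of most use when $P$ has spectrum at or near zero, as for frustration-free Hamiltonians.

In Example 3, each factor $e^{-hP_i}$ solves one-dimensional diffusion problems.

**Corollary 4.** *Let $\Phi$ be smooth on $\mathbb R^N$, and let the off-diagonal part of its Hessian have spectral norm at most $L$ everywhere. Then, in the operator norm of $L^2(e^{-\Phi}dx)$, for every ordering of the coordinates and every $h>0$,*

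$$\sup_{k\ge1}\bigl\|(e^{-hP_N}\cdots e^{-hP_1})^k-e^{kh(\Delta-\nabla\Phi\cdot\nabla)}\bigr\|\le ChL\lceil\log_2N\rceil .$$

Thus a step size of order $\varepsilon/(L\log N)$ gives accuracy $\varepsilon$ for all times and all initial data of unit norm. Neither convexity of $\Phi$ nor a spectral gap is needed.

## 4. Lower bounds

That a logarithm can occur for SOR was shown with Toeplitz matrices in [3], and illustrated numerically in [1]. Polynomial losses for large $\lambda_{\max}$ were shown in [7]. The following circulant family attains the joint dependence on $\rho$, $N$ and the step size in Theorems 1 and 2. We write $r(Q)$ for the spectral radius.

**Theorem 3.** *Let $\rho\ge4$ and $n\ge1$ be integers, $N=\rho n$, and $\ell=\log_2(2+n)$. For each $\lambda\in(0,1)$ there are $N$ orthogonal projections of rank one with $\lambda_{\min}=\lambda$ and $\lambda_{\max}\le\rho$, having the following property. For fixed $\omega\in(0,2)$ and $h>0$, and all sufficiently small $\lambda$ (depending on $\rho,n,\omega,h$),*

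$$1-r(Q_\omega)^2\le C\,\frac{\omega(2-\omega)\lambda}{(1+\omega\rho\ell)^2},\tag{27}$$

$$\sup_{k\ge1}\|F_h^k-e^{-khP}\|\ge c\min(1,h\rho\ell).\tag{28}$$

These projections satisfy (4) with constants $\rho$ and $0$, by Example 1. The number $\ell$ agrees with (20), and $\ell\ge\frac12\log_2N$ when $n\ge\rho$.

**Proof.** Put $\zeta=e^{2\pi\mathrm i/N}$, and define

$$\Pi_{jk}=\frac1N\sum_{p=1}^n\zeta^{p(j-k)},\qquad B=\lambda I+(1-\lambda)\rho\,\Pi .$$

The matrix $\Pi$ is an orthogonal projection with diagonal entries $1/\rho$. So $B$ is positive definite with unit diagonal, and $B_{jk}=b_{j-k}$ for an $N$-periodic sequence $b_t$.

Equip $\mathbb C^N$ with the scalar product induced by $B$, and let $P_iv=(Bv)_ie_i$. These are orthogonal projections with sum $B$, which gives the stated spectral bounds. If $L_B$ denotes the strictly lower triangular part of $B$, then

$$Q_\omega=I-\omega(I+\omega L_B)^{-1}B .$$

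Consequently $Q_\omega v=zv$ is equivalent to

$$\omega\bigl(z(I+L_B)+L_B^H\bigr)v=(1-z)(1-\omega)\,v.\tag{29}$$

For small complex $u$, take $v_j=e^{-uj/N}$ and $z=e^{-u}$. By periodicity and summation of geometric series,

$$\bigl(z(I+L_B)+L_B^H\bigr)v=z\sum_{t=0}^{N-1}b_te^{ut/N}\,v=\bigl(\lambda z-(1-\lambda)\rho(1-z)G(u)\bigr)v,$$

where

$$G(u)=\frac1N\sum_{p=1}^n\frac1{1-\zeta^pe^{u/N}} .$$

Thus (29) reduces to the scalar equation

$$(e^u-1)\bigl(1-\omega+\omega(1-\lambda)\rho\,G(u)\bigr)=\omega\lambda.\tag{30}$$

We have $G(0)=1/(2\rho)+\mathrm i\sigma$. Since $x\cot x\ge\pi/4$ for $0<x\le\pi/4$,

$$\sigma=\frac1{2N}\sum_{p=1}^n\cot\frac{\pi p}N\ge\frac18\sum_{p=1}^n\frac1p\ge c\ell .$$

At $(u,\lambda)=(0,0)$, the $u$-derivative of the left-hand side of (30) is

$$W=1-\frac\omega2+\mathrm i\,\omega\rho\sigma .$$

Considering $\omega\le1$ and $\omega\ge1$ separately shows that $|W|\ge c(1+\omega\rho\ell)$. By the implicit function theorem, (30) has a solution $u=\omega\lambda/W+O(\lambda^2)$. The corresponding eigenvalue satisfies

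$$1-|z|^2=\frac{\omega(2-\omega)\lambda}{|W|^2}+O(\lambda^2),$$

which proves (27).

For (28), take $\omega=1-e^{-h}$, so that $F_h=Q_\omega$. Write $W=|W|e^{\mathrm i\vartheta}$ with $0<\vartheta<\pi/2$. Since $\omega\ge\frac12\min(1,h)$,

$$\sin\vartheta\ge\frac{\omega\rho\sigma}{1+\omega\rho\sigma}\ge c\min(1,h\rho\ell).$$

Choose $k=\lceil|W|/(\omega\lambda)\rceil$. As $\lambda\to0$, we have $z^k\to\exp(-e^{-\mathrm i\vartheta})$. Because $e^{-khP}$ is self-adjoint, testing on the normalized eigenvector gives

$$\|F_h^k-e^{-khP}\|\ge|\operatorname{Im}z^k|\longrightarrow e^{-\cos\vartheta}\sin(\sin\vartheta)\ge c\sin\vartheta .$$

This proves (28). □

**Remark.** 6) The logarithm is needed in Corollary 4 as well. Take $\Phi(x)=\frac12x^HBx$ on $\mathbb C^N=\mathbb R^{2N}$, with the real and imaginary parts of each coordinate treated consecutively. The off-diagonal part of the Hessian has norm at most $\rho$. On the linear functions $x\mapsto\operatorname{Re}(v^HBx)$, the two operators of Example 3 belonging to the $i$-th complex coordinate commute, and their sum acts as $v\mapsto(Bv)_ie_i$. The $L^2$ norm of such a function is proportional to $(v^HBv)^{1/2}$. Hence (28) carries over to this Gaussian potential.
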